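\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Ef}{E_{\mathrm{FA}}}
\newcommand{\Em}{E_{\mathrm{MD}}}
\newcommand{\Pf}{P_{\mathrm{FA}}}
\newcommand{\Pm}{P_{\mathrm{MD}}}
\newcommand{\Pe}{P_{\mathrm{IE}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}
\title{Preamble or Skewed Inputs? Optimal Joint Detection and Decoding over Binary-Input Fading Channels at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver has to decide whether a frame contains a packet and, if so, decode it. We determine the exact tradeoff between rate, false-alarm exponent, and misdetection exponent, over all codes and receivers, for a large class of channels at every sufficiently low SNR. The channels have antipodal inputs, smooth symmetric additive noise, and light-tailed i.i.d.\ fading known to the receiver. The form of the optimal scheme depends on one number, the kurtosis $\kappa$ of the channel's score function. If $\kappa>3$, it is optimal to send a preamble followed by a capacity-achieving linear code, and to detect over the whole frame. This case includes Gaussian noise with any such fading of nonconstant magnitude. If $\kappa<3$, it is optimal to drop the preamble and skew the composition of the codewords. The boundary case $\kappa=3$, which contains the unfaded AWGN channel, is not covered, and the SNR threshold is not made explicit. The main tool is a strong converse based on a differential inequality for the Bayes risk of the detection problem.
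\end{abstract}

\section{Introduction}
When transmissions are sporadic, a packet has two jobs: it must announce its own presence, and it must carry data. Most systems give the first job to a preamble. Lancho, \"Ostman, and Durisi~\cite{LOD} studied an alternative for the binary-input additive white Gaussian noise (AWGN) channel. They remove the preamble, use one input symbol more often than the other, and detect over the whole frame. For short packets, this does much better than detecting on a preamble alone.

Their comparison changes both the signal and the detector. Suppose that the receiver may always use the whole frame. Should the transmitter then concentrate its redundancy in a preamble, spread it evenly as a skew, or put it into the structure of the code, where only a decoder can find it? To answer, one needs a converse that holds for every code.

\paragraph*{Prior Art}
Wang~\cite{Wang} and Wang, Chandar, Chung, and Wornell~\cite{WCCW} posed the problem of finding the best tradeoff between the rate and the exponents of the false-alarm (FA) and misdetection (MD) probabilities. They solved it when the MD exponent is zero, and gave inner and outer bounds otherwise. They also showed that detecting on a preamble alone is suboptimal under broad conditions. Weinberger and Merhav~\cite{WM14,WM17} found the optimal receiver and the exact exponents of the constant-composition ensemble. These are ensemble results, as are those in the recent work~\cite{Merhav26}.

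The converse in~\cite{LOD} applies to all codes, but it involves a maximization over all $n$-letter input distributions. It was evaluated only for fixed ensembles, or after dropping the detection constraints. Oberm\"uller \emph{et al.}~\cite{Ober} analyzed two receivers for the binary-input AWGN channel: decoder-aided detection, and hybrid preamble and energy detection, whose idea goes back to~\cite{WCCW}. To our knowledge, the optimal tradeoff at positive rate and positive exponents has not been determined for any binary-input Gaussian fading channel.

\paragraph*{Contributions}
We determine this tradeoff for the channels of Section~\ref{sec:model}, provided that the kurtosis $\kappa$ in~\eqref{eq:kappa} differs from $3$ and that the SNR is below a positive threshold (Theorem~\ref{thm:main}). The threshold depends only on the fading and noise laws, and we do not compute it. Below it, the characterization is exact, not a low-SNR approximation. It covers all positive rates and exponents.

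When $\kappa>3$, as for Rayleigh fading in Gaussian noise, a preamble is optimal. Once the detector uses the whole frame, nothing more can be gained from skewing, superposition coding, nonlinear codes, or decoder-aided detection. When $\kappa<3$, a constant-composition version of the skewing proposed in~\cite{LOD} is optimal.

The proof rests on a converse, valid at every SNR, that reduces optimality over all codes to a single-letter inequality (Theorem~\ref{thm:conv}). Its derivation resembles the Herbst argument for concentration of measure~\cite{BLM}. For unfaded Gaussian noise, a related comparison between R\'enyi divergences of different orders follows from Chen's convexity theorem~\cite{Chen}. The kurtosis of the fading is also known to govern the wideband slope of capacity~\cite{Verdu}.

\paragraph*{Notation}
Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\ab=1-\alpha$. For $\bY=(Y_1,\dots,Y_n)$, we write $Y^{i-1}$ for the first $i-1$ entries and $Y_{\sim i}$ for all entries but the $i$th. The letters $c,c'$ denote positive constants that may change from line to line.

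\section{System Model}\label{sec:model}
A frame has $n$ channel uses. The receiver observes $Y_i=(H_i,V_i)$, where
\begin{equation}
V_i=\sqrt{\rho}\,H_iX_i+N_i,\qquad i=1,\dots,n.
\end{equation}
An idle transmitter sends $\bX=\boldsymbol{0}$. An active one sends one of $M$ equiprobable codewords in $\{-1,1\}^n$, without knowing the fading. The real sequences $(H_i)$ and $(N_i)$ are i.i.d.\ and independent of each other and of the input. We assume throughout that:
\begin{itemize}
\item $N$ has density $e^{-U}$, where $U$ is even and smooth, and each derivative of $U$ of order at least two is bounded;
\item $H$ is not identically zero, and $\E[e^{cH^2}]<\infty$ for some $c>0$. Constant $H$ is allowed.
\end{itemize}
The score function of the channel is $\xi=HU'(V)$. We scale $H$ so that $\xi$ has unit variance when the transmitter is idle, and call $\rho$ the SNR. The kurtosis of the score is
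\begin{equation}\label{eq:kappa}
\kappa=\frac{\E[H^4]}{\E[H^2]^2}\cdot\frac{\E[U'(N)^4]}{\E[U'(N)^2]^2}\ge 1 .
\end{equation}

The receiver outputs either ``idle'' or a message. As in~\cite{WM14,LOD}, $\Pf$ is the probability of outputting a message in an idle frame. In an active frame, $\Pm$ is the probability of outputting ``idle,'' and the inclusive error probability $\Pe$ is that of not outputting the message sent. Both are averaged over messages. For $\epsilon\in[0,1)$, let $\mathcal{E}_\epsilon(R)$ be the set of pairs $(\Ef,\Em)\in(0,\infty)^2$ for which some sequence of codes and receivers satisfies
\begin{equation}
\log M\ge nR-o(n),\quad \Pf\le e^{-n\Ef+o(n)},\quad \Pm\le e^{-n\Em+o(n)},\quad \Pe\le\epsilon+o(1).
\end{equation}

Let $Q$ be the law of $Y_i$ in an idle frame, let $W_x$ be its law for input $x=\pm1$, and let $w_x=dW_x/dQ$. For $m\in[-1,1]$, the input law $\pi_m(x)=(1+mx)/2$ gives the output density
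\begin{equation}
p_m=\pi_m(1)w_1+\pi_m(-1)w_{-1}
\end{equation}
and a mutual information $I(m)$. The capacity is $C=I(0)$. With $D_0=D(W_1\|Q)$, symmetry gives $D(p_mQ\|Q)=D_0-I(m)$.

\section{Bounds on the Exponent Region}
For a joint law $J$ of one input and one output, define
\begin{equation}
a(J)=D(J_{Y|X}\|W\,|\,J_X),\qquad b(J)=D(J_Y\|Q).
\end{equation}
For $\alpha\in[0,1]$ and $m\in[-1,1]$, define the tilted law
\begin{equation}\label{eq:J}
J_{\alpha,m}(x,dy)=\frac{\pi_m(x)\,w_x(y)\,p_m(y)^{-\ab}}{Z_{\alpha,m}}\,Q(dy),\qquad Z_{\alpha,m}=\E_Q[p_m^{\alpha}].
\end{equation}
Our regions are described by curves $\alpha\mapsto(A(\alpha),B(\alpha))$, through
\begin{equation}
\mathcal{U}(A,B)=\bigl\{(\Ef,\Em)\in(0,\infty)^2:\ \Ef\le B(\alpha)\text{ and }\Em\le A(\alpha)\text{ for some }\alpha\in(0,1)\bigr\}.
\end{equation}

\subsection{Two Designs}
Fix $R\in(0,C]$ and put $\tau=R/C$. The \emph{preamble design} sends $(1-\tau)n$ symbols equal to $1$, followed by a capacity-achieving code. Its curve is
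\begin{equation}
(A_{\mathrm p},B_{\mathrm p})(\alpha)=(1-\tau)\,(a,b)(J_{\alpha,1})+\tau\,(a,b)(J_{\alpha,0}).
\end{equation}
The \emph{skewed design} uses codewords with empirical mean $\mu+o(1)$, where $\mu\in[0,1)$ solves $I(\mu)=R$. Its curve is
\begin{equation}
(A_{\mathrm s},B_{\mathrm s})(\alpha)=(a,b)(J_{\alpha,m(\alpha,\mu)}),
\end{equation}
where $m(\alpha,\mu)\in[0,1]$ is chosen so that $X$ has mean $\mu$ under~\eqref{eq:J}. Such a value exists by continuity, and it is unique at low SNR by~\eqref{eq:z} below.

\begin{prop}\label{prop:ach}
At every SNR, $\mathcal{E}_0(R)$ contains both $\mathcal{U}(A_{\mathrm p},B_{\mathrm p})$ and $\mathcal{U}(A_{\mathrm s},B_{\mathrm s})$.
\end{prop}
\begin{IEEEproof}
Both designs admit codes with vanishing decoding error. For the skewed design, draw the codewords i.i.d.\ from $\pi_\mu$ and discard the atypical ones. In the preamble design, let $m_i=1$ on the preamble and $m_i=0$ on the data. In the skewed design, let $m_i=m(\alpha,\mu)$. Declare a packet, and decode, when
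\begin{equation}\label{eq:det}
\sum_{i=1}^n\log p_{m_i}(Y_i)\ge t,\qquad t=\sum_{i=1}^n\E_{J_{\alpha,m_i}}[\log p_{m_i}].
\end{equation}
By Chernoff's bound, $\Pf\le e^{-\alpha t}\prod_iZ_{\alpha,m_i}=e^{-nB(\alpha)+o(n)}$. Likewise, a codeword $\boldsymbol{x}$ is missed with probability at most $e^{\ab t}\prod_i\E_Q[w_{x_i}p_{m_i}^{-\ab}]=e^{-nA(\alpha)+o(n)}$.
\end{IEEEproof}

\subsection{A Converse for All Codes}
An \emph{$\alpha$-mixture} is a law of the form $\E[J_{\alpha,T}]$, where $T$ is a random variable in $[-1,1]$.

\begin{thm}\label{thm:conv}
Fix any $\rho>0$. Let $A,B\in C^1[0,1]$ satisfy
\begin{equation}\label{eq:curve}
A(1)=B(0)=0,\qquad A'<0\ \text{ on }[0,1),\qquad \alpha A'(\alpha)+\ab B'(\alpha)=0 .
\end{equation}
Suppose that for each $\alpha\in(0,1)$ there is a $\lambda_\alpha>0$ such that every $\alpha$-mixture $J$ satisfies
\begin{equation}\label{eq:support}
a(J)-A(\alpha)\ge\lambda_\alpha\bigl(b(J)-B(\alpha)\bigr).
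\end{equation}
Then $\mathcal{E}_\epsilon(R)\subseteq\mathcal{U}(A,B)$ for all $R>D_0-B(1)$ and all $\epsilon<1$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{rem}
The randomized codes of~\cite{LOD} obey the same bound. By Markov's inequality, such a code has a deterministic component whose $\Pe$ is bounded away from one, and whose $\Pf$ and $\Pm$ are larger by at most a factor $n$.
\end{rem}

\subsection{The Optimal Design}
At low SNR, one of the two designs meets the converse.

\begin{thm}\label{thm:main}
Assume that $\kappa\ne3$. There is a $\rho_0>0$, depending only on the laws of $H$ and $N$, such that for all $\rho\in(0,\rho_0]$, $R\in(0,C]$, and $\epsilon\in[0,1)$,
\begin{equation}\label{eq:main}
\mathcal{E}_\epsilon(R)=
\begin{cases}
\mathcal{U}(A_{\mathrm p},B_{\mathrm p}),&\kappa>3,\\
\mathcal{U}(A_{\mathrm s},B_{\mathrm s}),&\kappa<3.
\end{cases}
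\end{equation}
For either design, let $\Theta(\alpha)=\alpha A(\alpha)+\ab B(\alpha)$. A pair of positive exponents lies in $\mathcal{U}(A,B)$ if and only if
\begin{equation}\label{eq:half}
\ab\Ef+\alpha\Em\le\Theta(\alpha)\quad\text{for some }\alpha\in(0,1).
\end{equation}
Moreover, uniformly in $\alpha$ and $\tau=R/C$,
\begin{equation}\label{eq:gap}
\Theta_{\mathrm p}(\alpha)-\Theta_{\mathrm s}(\alpha)=\alpha\ab^2\tau(1-\tau)\rho^2\left[\frac{(4-\alpha)(\kappa-3)}{24}+O(\rho)\right].
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{rem}
By~\eqref{eq:gap}, the curve of the other design is strictly suboptimal at all rates in $(0,C)$. At these rates the exponents are of order $\rho$, so the two curves agree to first order in the SNR. A first-order analysis therefore cannot tell which design is optimal.
\end{rem}

\section{Examples}
\subsection{Fading in Gaussian Noise}
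For $N\sim\mathcal{N}(0,1)$, our scaling reads $\E[H^2]=1$, and $\kappa=3\E[H^4]$. Thus $\kappa>3$ unless $|H|$ is constant. Rayleigh fading has $\kappa=6$. Nakagami fading with shape parameter $k$ has $\kappa=3(1+1/k)$, as does maximal-ratio combining of $k$ i.i.d.\ Rayleigh branches. Define
\begin{equation}
d_1(\alpha)=-\log\E\bigl[e^{-\alpha\ab\rho H^2/2}\bigr],\qquad
d_0(\alpha)=-\log\E\bigl[e^{-\alpha\rho H^2/2}\cosh^\alpha(\sqrt\rho HN)\bigr].
\end{equation}
For Rayleigh fading, $d_1(\alpha)=\log(1+\alpha\ab\rho/2)$.

\begin{cor}
Let the noise be Gaussian, let $|H|$ be nonconstant, and let $\rho\le\rho_0$. For all $\Ef,\Em>0$ and $\epsilon<1$, the largest achievable rate is
\begin{equation}
C\,\min\left\{1,\ \sup_{0<\alpha<1}\frac{d_1(\alpha)-\ab\Ef-\alpha\Em}{d_1(\alpha)-d_0(\alpha)}\right\}
\end{equation}
whenever this number is positive. Otherwise, no positive rate is achievable.
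\end{cor}
\begin{IEEEproof}
For $m\in\{0,1\}$, we have $(\alpha a+\ab b)(J_{\alpha,m})=-\log Z_{\alpha,m}=d_m(\alpha)$. Also $d_1>d_0$, by strict concavity of $p\mapsto p^\alpha$. Insert $\Theta_{\mathrm p}=(1-\tau)d_1+\tau d_0$ in~\eqref{eq:half} and solve for $\tau$.
\end{IEEEproof}

The optimal system is simple. The channel is symmetric, so the data code can be linear~\cite{Gallager}. The detector~\eqref{eq:det} does not depend on that code. It adds $\sqrt\rho H_iV_i-\rho H_i^2/2$ over the preamble and $\log\cosh(\sqrt\rho H_iV_i)-\rho H_i^2/2$ over the data. This is the fading version of the hybrid detector in~\cite{Ober}.

\subsection{Heavy-Tailed Noise}
For logistic noise, $U'(N)$ is uniform on a symmetric interval, and its kurtosis is $9/5$. For Cauchy noise, $U'(N)$ is a multiple of the sine of a uniform angle, and its kurtosis is $3/2$. Without fading, the skewed design is therefore optimal at low SNR on both channels. Adding Rayleigh fading to the logistic channel gives $\kappa=18/5$, and the preamble design becomes optimal instead.

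\section{Conclusion}
For the binary-input channels considered here, at low enough SNR and with $\kappa\neq3$, the best scheme for joint detection and decoding is either a preamble or an even skew. The sign of $\kappa-3$ selects between them. In both cases the optimal exponents are attained by a detector that ignores the structure of the code. We have not determined the largest SNR at which~\eqref{eq:support} holds for a given channel. Second-order terms in the blocklength, exponentially small $\Pe$, and receivers without channel knowledge are also outside our results.

\appendices
\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We follow a smoothed Bayes risk of the detection problem as its threshold moves. The derivative of this risk is the average slope of a certain tilt of the output law. Under that tilt, each channel use is nearly an $\alpha$-mixture, so~\eqref{eq:support} bounds the derivative.

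\subsection{An Envelope}
Let $\Gamma=1+|\xi|+H^2$. Since $U''$ is bounded, $|\log w_x|\le c\Gamma$, and hence $|\log p_m|\le c\Gamma$. Integrating $e^{-U(v-t)}\ge e^{-U(v)+tU'(v)-ct^2}$ over $v$ gives $\E[e^{tU'(N)}]\le e^{ct^2}$. Thus $\Gamma$ has a finite exponential moment under $Q$. The same holds under $W_{\pm1}$, because $|U'(V)|\le|U'(N)|+c|H|$.

\subsection{The Smoothed Risk and the Tilt}
Fix a code. Let $P$ be the law of $(\bX,\bY)$ in an active frame, and let $F=\log(dP_{\bY}/dQ^n)$. The function $\vartheta(z)=-\sqrt n\log(1+e^{-z/\sqrt n})$ satisfies
\begin{equation}\label{eq:theta}
\min(z,0)-\sqrt n\log2\le\vartheta\le\min(z,0),\qquad 0<\vartheta'<1,\qquad|\vartheta''|\le n^{-1/2},\qquad\vartheta=\sqrt n\log(1-\vartheta').
\end{equation}
For $s\in\mathbb{R}$, put
\begin{equation}
\psi(s)=-\log\E_{Q^n}\bigl[e^{\vartheta(F-s)}\bigr].
\end{equation}
Let $\mathsf S$ be the law under which $\bY$ has $Q^n$-density $e^{\psi(s)+\vartheta(F-s)}$, and $\bX$ given $\bY$ is distributed as under $P$. With an independent standard Laplace variable $L$, define
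\begin{equation}
\Xi=F-s+n^{1/4}L,\qquad\alpha=\vartheta'(\Xi).
\end{equation}
In this appendix, $\alpha$ is this random variable, and unmarked expectations are under $\mathsf S$. By~\eqref{eq:theta},
\begin{equation}\label{eq:dpsi}
\psi'(s)=\E[\vartheta'(F-s)]=\E[\alpha]+O(n^{-1/4}).
\end{equation}

\begin{lem}\label{lem:slope}
Fix $\beta_1<1$ and $\delta>0$. As $n\to\infty$, uniformly in the code and in $s$,
\[
\mathsf S\left[\alpha\le\beta_1,\ \ \frac{\psi(s)-s}{n}\le A(\alpha)-\delta,\ \ \frac{\psi(s)}{n}\ge B(\alpha)+\delta\right]\to0 .
\]
\end{lem}
\begin{IEEEproof}
Here $o(1)$ denotes a random variable whose mean absolute value tends to zero uniformly.

\emph{Step 1: one channel use.} Let $T_i=\E_P[X_i|Y_{\sim i}]$ and $\ell(y)=\log p_{T_i}(y)$. Then $F-s=F_i+\ell(Y_i)$, where $F_i$ depends only on $Y_{\sim i}$. Let $K_i$ be the law of $(X_i,Y_i)$ given $(Y_{\sim i},\Xi)$. Its output marginal has $Q$-density proportional to $e^{\varphi}$, where
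\[
\varphi=\vartheta(F_i+\ell)-\vartheta(F_i)+n^{-1/4}\bigl(|\Xi-F_i|-|\Xi-F_i-\ell|\bigr).
\]
The output marginal of $J_{\alpha,T_i}$ has $Q$-density proportional to $e^{\alpha\ell}$. The two laws have the same conditional distribution of input given output.

Both $e^\varphi$ and $e^{\alpha\ell}$ lie between $e^{-c\Gamma}$ and $(1+w_1+w_{-1})e^{cn^{-1/4}\Gamma}$. For large $n$, their normalizing constants are therefore bounded above and below, and $\E[\Gamma(Y_i)]\le c$. It follows that $\E|F|\le cn$ and $\E|\Xi-F_i|\le cn^{1/4}$. By~\eqref{eq:theta},
\[
|\varphi-\alpha\ell|\le c\,\Gamma^2\bigl(n^{-1/4}+n^{-1/2}|\Xi-F_i|\bigr).
\]
In the weighted variation norm $\|\nu\|=\int\Gamma\,d|\nu|$, we conclude that $\E\|K_i-J_{\alpha,T_i}\|\le cn^{-1/4}$.

Now average both laws conditionally on $(Y^{i-1},\Xi)$. The first becomes $\bar K_i$, the law of $(X_i,Y_i)$ given $(Y^{i-1},\Xi)$. The second becomes an $\alpha$-mixture $\bar J_i$. We still have $\E\|\bar K_i-\bar J_i\|\le cn^{-1/4}$.

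On the segment between $\bar K_i$ and $\bar J_i$, the logarithm of the output density is bounded in absolute value by $c\Gamma$. Hence $|b(\bar K_i)-b(\bar J_i)|\le c\|\bar K_i-\bar J_i\|$. Next,
\[
a(J)=b(J)+I_J(X;Y)-\E_J[\log w_X(Y)].
\]
The last term is Lipschitz in $\|\cdot\|$. For binary $X$, the mutual information is bounded and uniformly continuous in total variation, whatever the output alphabet~\cite{AF}. Thus $a(\bar K_i)=a(\bar J_i)+o(1)$ and $b(\bar K_i)=b(\bar J_i)+o(1)$.

\emph{Step 2: chain rules.} Let $\bar a=\frac1n\sum_i\E[a(\bar J_i)|\Xi]$, and define $\bar b$ in the same way. The chain rule gives
\[
D(\mathsf S_{\bY|\Xi}\|Q^n)=\sum_i\E[b(\bar K_i)|\Xi]=n(\bar b+o(1)).
\]
Given $\bY$, the input is independent of $\Xi$ and has the same law as under $P$. By the chain rule and convexity of relative entropy,
\begin{align*}
D(\mathsf S_{\bY|\Xi}\|P_{\bY})=D(\mathsf S_{\bX\bY|\Xi}\|P)
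&\ge\sum_i\E\bigl[D(\mathsf S_{Y_i|\bX,Y^{i-1},\Xi}\|W_{X_i})\,\big|\,\Xi\bigr]\\
&\ge\sum_i\E[a(\bar K_i)|\Xi]=n(\bar a+o(1)).
\end{align*}

\emph{Step 3: direct evaluation.} Let $\mathsf D=D(\mathsf S_{\bY|\Xi}\|\mathsf S_{\bY})\ge0$. Its mean is $I(\bY;\Xi)$. This is $O(\log n)$, because $\E|\Xi+s|\le cn$ and $n^{1/4}L$ has positive differential entropy. By the definition of $\mathsf S$ and~\eqref{eq:theta},
\begin{align*}
D(\mathsf S_{\bY|\Xi}\|Q^n)&=\psi(s)+\E[\vartheta(F-s)|\Xi]+\mathsf D\ \ge\ \psi(s)+\sqrt n\log(1-\alpha)-n^{1/4}\E\bigl[|L|\,\big|\,\Xi\bigr],\\
D(\mathsf S_{\bY|\Xi}\|P_{\bY})&=\psi(s)+\E[\vartheta(F-s)-F|\Xi]+\mathsf D\ \le\ \psi(s)-s+\mathsf D .
\end{align*}
On the event in the lemma, we thus have $\bar a\le A(\alpha)-\delta+o(1)$ and $\bar b\ge B(\alpha)+\delta-o(1)$. However, averaging~\eqref{eq:support} shows that $\bar a<A(\alp[0]ha)$ and $\bar b>B(\alpha)$ cannot both hold.
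\end{IEEEproof}

\subsection{Integrating the Inequality}
Suppose that a sequence of codes achieves $(\Ef,\Em)\notin\mathcal{U}(A,B)$ at a rate $R>D_0-B(1)$. The sets $\{B<\Ef\}$ and $\{A<\Em\}$ are nonempty and open in $[0,1]$, and they cover it. Hence some $\beta_0\in(0,1)$ lies in both. Define
\[
s(\beta)=n\bigl(B(\beta)-A(\beta)\bigr),\qquad\Delta_n(\beta)=\frac{\psi(s(\beta))}{n}-B(\beta).
\]
For every detector, $e^{-\psi(s)}\le\E_{Q^n}[\min(1,e^{F-s})]\le\Pf+e^{-s}\Pm$. Thus, for some $\delta_0>0$ and all large $n$,
\begin{equation}\label{eq:left}
\Delta_n(\beta_0)\ge\delta_0 .
\end{equation}

Decodability gives a bound at the other end. The information density of the code is $\imath=\sum_i\log w_{X_i}(Y_i)-F$. The Verd\'u--Han bound~\cite{VH} states that $\Pe\ge P[\imath\le\log M-\gamma]-e^{-\gamma}$ for all $\gamma>0$. By symmetry, the terms $\log w_{X_i}(Y_i)$ are i.i.d.\ with mean $D_0$. Taking $\gamma=\log n$, we get $P[F\le n(D_0-R)+o(n)]\ge(1-\epsilon)/2$ for large $n$. Since $e^{-\psi(s)}\ge2^{-\sqrt n}\E_P[\min(e^{-F},e^{-s})]$,
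\[
\psi(s)\le\max\{s,\,n(D_0-R)\}+o(n).
\]
Choose $\beta_1\in(\beta_0,1)$ with $B(\beta_1)>D_0-R$. Then
\begin{equation}\label{eq:right}
\limsup_{n\to\infty}\Delta_n(\beta_1)\le0 .
\end{equation}

Let $c_1=\min_{[0,\beta_1]}(-A')>0$, and fix $\delta>0$. Consider any $\beta\in[\beta_0,\beta_1]$ with $\Delta=\Delta_n(\beta)\ge\delta$, and take $s=s(\beta)$. If $\alpha\le\beta-2\Delta/c_1$, then
\[
\frac{\psi(s)-s}{n}=A(\beta)+\Delta\le A(\alpha)-\delta,\qquad\frac{\psi(s)}{n}=B(\beta)+\Delta\ge B(\alpha)+\delta .
\]
By Lemma~\ref{lem:slope}, this event has vanishing probability. By~\eqref{eq:dpsi}, $\psi'(s)\ge\beta-3\Delta/c_1$ for all large $n$, uniformly over such $\beta$. Condition~\eqref{eq:curve} gives $B'=\beta(B'-A')$. Therefore, whenever $\Delta_n(\beta)\ge\delta$,
\[
\Delta_n'(\beta)=\bigl(\psi'(s(\beta))-\beta\bigr)\bigl(B'(\beta)-A'(\beta)\bigr)\ge-c_2\Delta_n(\beta),
\]
where $c_2$ does not depend on $\delta$ or $n$. Take $\delta=\delta_0e^{-c_2}/2$ and integrate, starting from~\eqref{eq:left}. This gives $\Delta_n(\beta_1)\ge\delta_0e^{-c_2}$, which contradicts~\eqref{eq:right}. \hfill\IEEEQED

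\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We verify the hypotheses of Theorem~\ref{thm:conv}. Here $\alpha\in[0,1]$ is again a parameter, and we drop it from $J_{\alpha,m}$ and $Z_{\alpha,m}$. All constants depend only on the laws of $H$ and $N$. The SNR is taken small enough in terms of these constants.

\subsection{Expansions}
Let $r=\sqrt\rho$, and regard $w_x$ as a function of real $r$ near zero. Then $|\log p_m|\le c|r|\Gamma$. Every integrand below, and each of its partial derivatives in $(r,\alpha,m,t)$, is bounded by $c\Gamma^ke^{k|r|\Gamma}$ for some $k$. We use only finitely many derivatives. For small $r$, we may therefore differentiate and Taylor-expand under the integral, uniformly in $\alpha\in[0,1]$ and $m,t\in[-1,1]$.

In expansions of functions of $(\alpha,m,t)$, the $O(\cdot)$ bounds thus hold for their derivatives in these variables as well. If such a function vanishes at $\alpha=0$ or $\alpha=1$, we may divide it by $\alpha$ or $\ab$ and keep these bounds. The symmetry $V\to-V$ makes all the expectations below even in $r$, except for $g_x$ in Lemma~\ref{lem:mix}.

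Write $p_m=1+u$. With $\zeta=H^2(U'(V)^2-U''(V))$, we have $u=mr\xi+r^2\zeta/2+\cdots$, where the term in $r^3$ is proportional to $m$. Integration by parts gives $\E[U'(N)^4]=3\E[U'(N)^2U''(N)]$. Hence
\begin{equation}\label{eq:chi}
\E_Q[\xi^2\zeta]=2\kappa/3,
\end{equation}
and in particular $\E_Q[\zeta^2]>0$. We have $\E_Q[u]=0$. Up to $O(\rho^3)$, and for a real constant $k_0$,
\[
\E_Q[u^2]=m^2\rho+\bigl(\tfrac14\E_Q[\zeta^2]+k_0m^2\bigr)\rho^2,\qquad\E_Q[u^3]=\kappa m^2\rho^2,\qquad\E_Q[u^4]=\kappa m^4\rho^2 .
\]
Expanding $(1+u)^\alpha$ and the logarithm, we find that $\eta(\alpha,m)=-(\log Z_m)/(\alpha\ab)$ satisfies
\begin{equation}\label{eq:eta}
\eta=\frac{\E_Q[u^2]}{2}-\frac{(2-\alpha)\kappa}{6}m^2\rho^2+\frac{(2-\alpha)(3-\alpha)\kappa+3\alpha\ab}{24}m^4\rho^2+O(\rho^3).
\end{equation}
Let $z_x=\E_Q[w_xp_m^{-\ab}]$ and $e(m)=\E_{J_m}[X]$. The input marginal of $J_m$ is $\pi_m(x)z_x/Z_m$, and
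\begin{equation}\label{eq:z}
\frac{z_x}{Z_m}=1-\ab\bigl[\rho m(x-m)+O(\rho^2)\bigr],\qquad e(m)=m-\ab\bigl[\rho m(1-m^2)+O(\rho^2)\bigr].
\end{equation}

Define $\hat a=a/\ab^2$ and $\hat b=b/\alpha^2$. Since $\partial_\alpha\log Z_m=\E_{J_m}[\log p_m]$,
\[
\hat b(J_m)=\eta-\ab\,\partial_\alpha\eta,\qquad\hat a(J_m)=\eta+\alpha\,\partial_\alpha\eta-\ab^{-2}D\bigl((J_m)_X\|\pi_m\bigr).
\]
By~\eqref{eq:z}, the divergence equals $\ab^2[\rho^2m^2(1-m^2)/2+O(\rho^3)]$. Together with~\eqref{eq:eta}, this gives
\begin{equation}\label{eq:diff}
\hat b(J_m)=\frac{\rho m^2}{2}+O(\rho^2),\qquad(\hat a-\hat b)(J_m)=(\kappa-3)\rho^2\left[\frac{m^2}{6}-\frac{5-2\alpha}{24}m^4\right]+O(\rho^3).
\end{equation}
These functions are even in $m$, so the error bounds also hold for two derivatives in $q=m^2$. In particular, every chord or tangent slope of $\hat a(J_m)$, as a function of $\hat b(J_m)$, is $1+O(\rho)$. For any such slope $\lambda$, put $G=\hat a-\lambda\hat b$. Then
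\begin{equation}\label{eq:curv}
\frac{d^2}{dq^2}G(J_{\sqrt q})=-\frac{(\kappa-3)(5-2\alpha)}{12}\rho^2+O(\rho^3).
\end{equation}

\subsection{The Effect of Mixing}
For a joint law $J$, let $\mathsf D_1=D(J_{Y|X}\|(J_m)_{Y|X}\,|\,J_X)$ and $\mathsf D_2=D(J_Y\|(J_m)_Y)$. From~\eqref{eq:J},
\begin{equation}\label{eq:lin}
a(J)=\mathsf D_1-\ab\,\E_J[\log p_m]-\E_J[\log z_X],\qquad b(J)=\mathsf D_2+\alpha\,\E_J[\log p_m]-\log Z_m .
\end{equation}

\begin{lem}\label{lem:mix}
Let $\alpha\in(0,1)$ and $J=\E[J_T]$, where $T$ has mean $m\in(-1,1)$ and variance $\sigma^2$. Then
\[
G(J)-G(J_m)\ge\frac{c\rho\sigma^4}{1-m^2}+\rho^2\,\E\bigl[(T-m)^2h(T)\bigr]-c'\rho^3\sigma^2,
\]
where
\[
h(t)=\frac\kappa6(1-m^2)+\frac{3-\kappa}{12}\bigl[m^2+2(2-\alpha)m(t+2m)\bigr].
\]
\end{lem}
\begin{IEEEproof}
For a function $f$ of $t$, write $\langle f\rangle=\E[f(T)]-f(m)$. This equals $\sigma^2/2$ times an average of $f''$. Let $\Lambda(t)=\E_{J_t}[\log p_m]$. By~\eqref{eq:lin},
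\begin{equation}\label{eq:four}
G(J)-G(J_m)=\frac{\mathsf D_1}{\ab^2}-\frac{\lambda\mathsf D_2}{\alpha^2}-\frac{\alpha+\lambda\ab}{\alpha\ab}\langle\Lambda\rangle-\frac{\log(z_1/z_{-1})}{2\ab^2}\langle e\rangle .
\end{equation}

\emph{The last two terms.} The function $\Lambda(t)=\E_Q[p_t^\alpha\log p_m]/Z_t$ is affine when $\alpha\in\{0,1\}$, so $\Lambda''$ has a factor $\alpha\ab$. Use~\eqref{eq:chi}, the expansion $\log p_m=mr\xi+r^2(\zeta-m^2\xi^2)/2+\cdots$, and $1/Z_t=1+\alpha\ab\rho t^2/2+O(\rho^2)$. Up to an affine function of $t$,
\[
\frac{\Lambda(t)}{\alpha\ab}=\rho^2\left[-\frac14\Bigl(\frac{2\kappa}{3}-(\kappa-1)m^2\Bigr)t^2+\Bigl(\frac{(2-\alpha)\kappa}{6}+\frac\alpha2\Bigr)mt^3\right]+O(\rho^3).
\]
By~\eqref{eq:z}, the last term of~\eqref{eq:four}, including its sign, is $\rho^2m\langle t^3\rangle+O(\rho^3\sigma^2)$. We also have $\alpha+\lambda\ab=1+O(\rho)$, $\langle t^2\rangle=\sigma^2$, and $\langle t^3\rangle=\E[(T-m)^2(T+2m)]$. The last two terms therefore add up to $\rho^2\E[(T-m)^2h(T)]+O(\rho^3\sigma^2)$.

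\emph{The term $\mathsf D_2$.} The output density $j_t=p_t^\alpha/Z_t$ satisfies $|\partial_t^2j_t|\le c\alpha\rho\Gamma^2e^{cr\Gamma}$. Bounding relative entropy by the $\chi^2$-divergence gives
\[
\mathsf D_2\le\E_Q\bigl[\langle j_t\rangle^2/j_m\bigr]\le c\alpha^2\rho^2\sigma^4 .
\]

\emph{The term $\mathsf D_1$.} Let $g_x(t)=\E_{J_t}[\xi|X=x]$, so that $g_x(t)=\E_{W_x}[\xi]-\ab r(t+O(r))$. The shift $\varepsilon_x=\E_J[\xi|X=x]-g_x(m)$ is then $O(r)$. Under $J_m(\cdot|x)$, the variable $\xi$ has a uniformly bounded exponential moment. Its centered log-moment generating function at $\theta$ is thus at most $c\theta^2$ near zero. The variational formula for relative entropy~\cite{BLM}, with test function $\theta\xi$, gives $\mathsf D_1\ge c\sum_xJ_X(x)\varepsilon_x^2$.

Now $J_X(x)\varepsilon_x=\langle f_x\rangle$, where $f_x(t)=(J_t)_X(x)\,(g_x(t)-g_x(m))$. By~\eqref{eq:z}, $f_x''=-\ab r(x+O(r))$. Hence $J_X(x)|\varepsilon_x|\ge\ab r\sigma^2/4$. Equation~\eqref{eq:z} also gives $J_X(x)\le2\pi_m(x)$. Therefore
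\[
\mathsf D_1\ge\frac{c\,\ab^2\rho\sigma^4}{1-m^2}.
\]
For small $\rho$, half of this contribution to~\eqref{eq:four} absorbs that of $\mathsf D_2$.
\end{IEEEproof}

\subsection{Verification of~\eqref{eq:support}}
Let $J=\E[J_T]$. By symmetry, we may assume that $m=\E[T]\ge0$. If $m=1$, then $J=J_1$ and Lemma~\ref{lem:mix} is not needed. In both cases below, we take $\lambda_\alpha=\lambda\ab^2/\alpha^2$.

\emph{Case $\kappa>3$.} Let $\lambda$ be the chord slope for which $G(J_0)=G(J_1)$. By~\eqref{eq:curv}, $G(J_m)-G(J_0)\ge c\rho^2m^2(1-m^2)$. Also, $h(t)\ge\kappa/6-c'm$. Lemma~\ref{lem:mix} gives
\[
G(J)-G(J_0)\ge c\rho^2m^2(1-m^2)+\frac{c\rho\sigma^4}{1-m^2}-c'\rho^2m\sigma^2+\Bigl(\frac\kappa6-c'\rho\Bigr)\rho^2\sigma^2 .
\]
The first two terms add up to at least $2c\rho^{3/2}m\sigma^2$. For small $\rho$, they dominate the third term, and the fourth is nonnegative. Hence $G(J)\ge G(J_0)=G(J_1)$. This is~\eqref{eq:support} for the preamble design, at every rate.

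\emph{Case $\kappa<3$.} Let $m_*=m(\alpha,\mu)$, and let $\lambda$ be the tangent slope at $q=m_*^2$. By~\eqref{eq:curv}, $G(J_m)\ge G(J_{m_*})$. If $m\ge1/2$, then $t+2m\ge0$, and so $h(t)\ge(3-\kappa)/48$. If $m\le1/2$, then $m(t+2m)\ge-1/8$, and $\kappa\ge1$ gives
\[
h(t)\ge\frac\kappa8-\frac{3-\kappa}{24}\ge\frac1{24}.
\]
For small $\rho$, Lemma~\ref{lem:mix} therefore yields $G(J)\ge G(J_m)\ge G(J_{m_*})$. This is~\eqref{eq:support} for the skewed design, at every rate.

\subsection{Verification of~\eqref{eq:curve}}
Fix $\mu\in[0,1]$, and consider the curve $(A,B)(\alpha)=(a,b)(J_{\alpha,m(\alpha,\mu)})$. It suffices to treat these curves, since the preamble curve is a convex combination of those for $\mu=0$ and $\mu=1$.

By~\eqref{eq:z}, $m(\alpha,\mu)$ is unique and continuously differentiable, and $\partial_\alpha m=O(\rho m)$. Clearly $A(1)=B(0)=0$. By~\eqref{eq:lin}, $J_{\alpha,m}$ minimizes $\alpha a+\ab b$ among all laws with the same input marginal. Hence
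\begin{equation}\label{eq:tangent}
\Theta(\alpha)=\min_{\beta\in[0,1]}\bigl\{\alpha A(\beta)+\ab B(\beta)\bigr\},
\end{equation}
with the minimum at $\beta=\alpha$. This gives $\alpha A'+\ab B'=0$.

By~\eqref{eq:eta} and~\eqref{eq:z}, $\hat a(J_m)\ge c(\rho m^2+\rho^2)$. Its derivatives in $\alpha$ and $m$ are $O(\rho^2m^2+\rho^3)$ and $O(\rho m)$, respectively. Along the curve, the derivative of $\hat a$ is thus $O(\rho)\hat a$. It follows that $A'=-\ab\,\hat a\,(2+O(\rho))<0$ on $[0,1)$.

\subsection{Completion of the Proof}
For either design at rate $R'$, we have $B(1)=D_0-R'$. Apply Theorem~\ref{thm:conv} to the appropriate design at a rate $R'<R$, and let $R'\uparrow R$. The curves converge uniformly. Since $A(1)=B(0)=0$, a pair of positive exponents that lies under all of them lies in the limiting set $\mathcal{U}(A,B)$. With Proposition~\ref{prop:ach}, this proves~\eqref{eq:main}.

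Every pair in $\mathcal{U}(A,B)$ satisfies~\eqref{eq:half}. As shown in Appendix~\ref{app:conv}, a positive pair outside it has $\Ef>B(\beta_0)$ and $\Em>A(\beta_0)$ for some $\beta_0$. By~\eqref{eq:tangent}, such a pair violates the inequality in~\eqref{eq:half} for every $\alpha$.

It remains to prove~\eqref{eq:gap}. For the curve with input mean $\mu$, we have $\Theta/(\alpha\ab)=\ab\hat a+\alpha\hat b$, which equals $D_0-I(\mu)$ at $\alpha=1$. Substituting $m(\alpha,\mu)=\mu+\ab[\rho\mu(1-\mu^2)+O(\rho^2)]$ in our expansions, and writing $q=\mu^2$, we obtain
\[
\frac{\Theta(\alpha)}{\alpha\ab}=D_0-I(\mu)+\ab\,\omega(q),\qquad\omega(q)=(\kappa-3)\rho^2\left[\frac{4-\alpha}{24}q^2-\frac q6\right]+O(\rho^3).
\]
When $I(\mu)=\tau C$, it follows that
\[
\Theta_{\mathrm p}(\alpha)-\Theta_{\mathrm s}(\alpha)=\alpha\ab^2\bigl[(1-\tau)\omega(1)+\tau\omega(0)-\omega(q)\bigr].
\]
Finally, \eqref{eq:eta} at $\alpha=1$ gives $1-\tau=q+O(\rho q(1-q))$, and~\eqref{eq:gap} follows. \hfill\IEEEQED

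\noindent\emph{Erratum.} In the last sentence of the proof of Lemma~\ref{lem:slope}, the first inequality is mistyped in the source and should read $\bar a<A(\alpha)$.
\end{document}
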